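# On the Price of Differentiable $k$-Means in Centroid-Aligned Distillation: A Topological Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In DFedCAD, a delayed client aligns with its peers through a differentiable $k$-means module. We determine how well any such module can cluster. A module maps a layer of $N$ rows in $\mathbb R^D$ to an indexed table of $K\ge k$ centroids, and we require only that it be continuous on layers with more than $k$ distinct rows. Its ratio is its worst-case cost relative to the best $k$ centroids. For scalar weights, the best ratio tends to exactly $K/(K-k+1)$ as $N\to\infty$, so differentiability costs a factor $k$ when $K=k$. For vector weights there is a sharp threshold whenever $k$ is a prime power. With $D$ and $k$ fixed, the best ratio is $\Theta(N)$ if $K\le D(k-1)$, and at most $900k^3$ if $K\ge D(k-1)+1$. The upper bounds hold for every $k\ge2$. The linear loss is caused by indexing: an unordered table of $k$ centroids can be chosen continuously with ratio at most $900k^3$ in every dimension.

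## 1 Introduction

A client that joins decentralized training late must learn from compressed copies of its neighbors' models. DFedCAD (Bai, Dong, and Qin 2025) organizes this transfer around centroids. Neighbors compress each layer by Weight Clustering Pruning (WCP). The delayed client clusters its own layer $W\in\mathbb R^{N\times D}$ with a differentiable $k$-means (DKM) module, matches the resulting centroids to those of its teachers, and backpropagates through them.

This design asks two things of the student's centroid table. It should represent the layer well, and it should vary differentiably with the layer. The analysis of DFedCAD assumes a smooth alignment loss and does not bound the quality of the table. One might hope that a better temperature, more iterations, or a learned module would bring the table close to optimal. We therefore ask:

> *How close to optimal can a centroid table be if it must vary continuously with the layer, and how many extra centroids does it need?*

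The answer is governed by two topological obstructions. First, centroids must travel when the importance of clusters changes, and a fixed-point argument forces many clusters to be unserved at once. Second, in dimension two or more, clusters can exchange places without meeting. An indexed table then needs spare entries to keep all of them covered. We show that both obstructions are tight.

Our contributions concern worst-case clustering cost, for modules that are continuous on layers with more than $k$ distinct rows:

- **Scalar weights.** As $N\to\infty$, the best ratio with $K$ centroids against the best $k$ is exactly $K/(K-k+1)$.
- **Vector weights.** With $D(k-1)+1$ centroids, a smooth module achieves ratio $900k^3$ for all $N$ and $D$. If $k$ is a prime power and $D\ge2$, removing one centroid makes the best ratio $\Theta(N)$. This covers every codebook size $k=2^b$.
- **Unordered tables.** An explicit continuous rule with only $k$ unordered centroids has ratio at most $900k^3$ for all $N$ and $D$.

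## 2 Related Work

### 2.1 Differentiable and Stable Clustering

DKM was introduced for network compression by Cho et al. (2022). Felix Arredondo, Ucan Puc, and Astengo Nouguez (2026) study how soft assignments approach $k$-means as the temperature vanishes. These works analyze particular relaxations, whereas our lower bounds cover every continuous module.

The closest earlier limits concern $k$-centers of moving points. Two centers of bounded speed can give a constant approximation (Durocher and Kirkpatrick 2008), but three or more cannot (Durocher 2006). If only continuity is required, van der Hoog et al. (2018) obtain ratio at most $2$ in the plane for every $k$. Their centers follow a single trajectory of the data. A network layer is a function of its input, so it must be consistent over families with many parameters, and our lower bounds exploit such families.

Kovalev (2021) and Akofor and Kovalev (2020) study Lipschitz retractions between spaces of unordered finite sets in the Hausdorff metric, where the constants grow with the number of points. To our knowledge, neither the exact ratio nor the centroid threshold for continuous $k$-means was known.

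### 2.2 Geometric and Topological Tools

Our constructions borrow equal-error partitions from coresets on the line (Har-Peled and Kushal 2007) and sensitivities from Langberg and Schulman (2010). They also use the mutual reachability distance (Campello, Moulavi, and Sander 2013) and the ranking of clusters by persistence (Chazal et al. 2013).

Topological lower bounds for continuous encoders are classical in approximation theory (DeVore, Howard, and Micchelli 1989). The difficulty of continuously indexing a finite set underlies the topological complexity of root finding (Smale 1987; Vassiliev 1988). We use two results on configuration spaces, stated in Appendix C (Karasev, Hubard, and Aronov 2014; Blagojević and Ziegler 2014). Lemma 6 is a form of the connectivity of deleted products (Bárány, Shlosman, and Szűcs 1981).

## 3 Problem Formulation

A *layer* is $W=(W_1,\dots,W_N)\in(\mathbb R^D)^N$. For a finite table $C$ of points in $\mathbb R^D$, let

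$$\operatorname{cost}(W,C)=\sum_{n=1}^N\operatorname{dist}(W_n,C)^2,\qquad E(W)=\min_{C\in(\mathbb R^D)^k}\operatorname{cost}(W,C).$$

Both $\sqrt{\operatorname{cost}(\cdot,C)}$ and $\sqrt E$ are $1$-Lipschitz in the Frobenius norm. The open dense set $\Omega=\{E>0\}$ consists of the layers with more than $k$ distinct rows. All other layers are already exactly clustered.

An *indexed module* is a continuous map $\Phi:\Omega\to(\mathbb R^D)^K$. An *unordered module* is a continuous map from $\Omega$ to the space $(\mathbb R^D)^K/S_K$ of $K$-point multisets. The *ratio* of a module is

$$\sup_{W\in\Omega}\frac{\operatorname{cost}(W,\Phi(W))}{E(W)}.$$

Let $\rho(N,D,k,K)$ be the infimum of the ratio over indexed modules. A fixed number of DKM iterations is an indexed module, provided the initial table is fixed or depends continuously on $W$.

Requiring smoothness on $\Omega$ does not change $\rho$. By the Whitney approximation theorem, each centroid of an indexed module can be approximated by a $C^\infty$ map to within the positive continuous function $\varepsilon\sqrt{E(W)/N}$. This changes $\sqrt{\operatorname{cost}}$ by at most $\varepsilon\sqrt E$.

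## 4 Continuous Clustering via Balancing and Indexing

### 4.1 Overview

For scalar weights, we cut the sorted layer into cells of equal error. For vector weights, we first select an unordered table of $k$ centroids, and then cover it with $D(k-1)+1$ indexed centroids. This section describes the constructions and states the results. All proofs are in the appendices.

### 4.2 Balanced Clustering of Scalar Weights

Let $D=1$ and $\varepsilon>0$. For $s\in(0,N]$, let $f(s)$ be the $\lceil s\rceil$-th smallest weight. For $0\le u\le v\le N$, put

$$V(u,v)=\min_{c\in\mathbb R}\int_u^v(f(s)-c)^2\,ds+\varepsilon E(W)\frac{v-u}{N}.$$

**Lemma 1 (Balanced Cells).** *For $W\in\Omega$ there are unique cuts $0=u_0<\dots<u_K=N$ for which all $V(u_{i-1},u_i)$ are equal. The means of $f$ on these cells form an indexed module of ratio at most $(1+\varepsilon)K/(K-k+1)$.*

### 4.3 Sensitivity Radii and Centroid Weighting

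In any dimension, give row $n$ the radius

$$r_n=\sqrt{E(W)}\,\sup_{C\in(\mathbb R^D)^k}\frac{\operatorname{dist}(W_n,C)}{\sqrt{\operatorname{cost}(W,C)}}.\tag{1}$$

**Lemma 2 (Radii).** *Each $r_n$ is positive and continuous on $\Omega$. Every optimal $k$-table $C^*$ satisfies $r_n\ge\operatorname{dist}(W_n,C^*)$. Moreover, $\sum_n r_n^2\le(2+\sqrt k)^2E$.*

Give the pair $n,m$ the height $h_{nm}=\max\{r_n,r_m,\|W_n-W_m\|/2\}$. Let $\beta_{nm}$ be the minimum, over paths from $n$ to $m$, of the largest height on the path, with $\beta_{nn}=r_n$. Then

$$\max\{r_n,r_m\}\le\beta_{nm}\le\max\{\beta_{nn'},\beta_{n'm}\}\quad\text{for all }n,m,n'.\tag{2}$$

Call a total order $\prec$ on the rows *compatible* if $m\prec n$ implies $r_m\le r_n$. For such an order, the *activity* of row $n$ is

$$\alpha_n=\min\big(\{2\}\cup\{\beta_{nm}/r_n:m\prec n\}\big)-1\in[0,1].$$

**Lemma 3 (Activities).** *Take any positive radii with $r_n\ge\operatorname{dist}(W_n,C^*)$ for an optimal $k$-table $C^*$, and any compatible order. Then:*

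1. *At most $k$ activities are nonzero.*
2. *$\|W_n-W_m\|\le(4k-2)\beta_{nm}$ for all $n,m$.*
3. *Every $n$ has an $m$ with $\alpha_m=1$, $r_m\le r_n$, and $\beta_{nm}\le2r_n$.*

Using the radii (1), define the local means

$$G_n=\frac{\sum_m\omega_{nm}W_m}{\sum_m\omega_{nm}},\qquad \omega_{nm}=\big(3-\max\{2,\beta_{nm}/r_n\}\big)_+ .$$

The denominator is positive because $\omega_{nn}=1$. From the multiset of the $N$ points $\alpha_nG_n$, delete $N-k$ points of activity zero. Call the remaining multiset $S(W)$.

**Lemma 4 (Unordered Table).** *The multiset $S(W)$ is independent of the compatible order and continuous on $\Omega$. It satisfies $\operatorname{dist}(W_n,S(W))\le(12k-6)r_n$ for all $n$.*

### 4.4 Indexing Module

Let $\Delta$ be the simplex of probability vectors on $[k]=\{1,\dots,k\}$. The group $S_k$ permutes the points of $x\in(\mathbb R^D)^k$. It acts on $\Delta^K$ by permuting the coordinates of each of the $K$ vectors. Call $\lambda\in\Delta^K$ *$e$-accurate at $x$* if, for every $a\in[k]$, some $\lambda_l$ is supported on $\{b:\|x_b-x_a\|\le e\}$.

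**Lemma 5 (Indexing).** *Let $K=D(k-1)+1$.*

1. *On configurations of $k$ distinct points, there is a continuous equivariant map to $\Delta^K$ whose value always contains every vertex of $\Delta$ among its $K$ entries.*
2. *There is a continuous equivariant map $\Lambda:(\mathbb R^D)^k\to\Delta^K$ that is $1$-accurate at every $x$.*

Take $\Lambda$ from part 2. List $S(W)$ in any order as $x_1,\dots,x_k$, put $e=\sqrt{E(W)/N}$, and output

$$C_l=\sum_{a=1}^k\Lambda_{l,a}(x/e)\,x_a,\qquad l=1,\dots,D(k-1)+1.\tag{3}$$

By equivariance, this table does not depend on the order of the list. It is therefore a continuous function of $S(W)$ and $e$, and so defines an indexed module. Every point of $S(W)$ lies within $e$ of some $C_l$.

### 4.5 Approximation Analysis

The results below use two standing assumptions.

**Assumption 1 (Sizes).** $N>k\ge2$, $K\ge k$, and $D\ge1$.

**Assumption 2 (Regularity).** A module is a deterministic function of the layer and is continuous on $\Omega$. No bound is imposed on its derivatives.

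**Theorem 1 (Exact Price for Scalar Weights).** *For every $N$, $\rho(N,1,k,K)\le K/(K-k+1)$. Conversely, let $M\ge3$ be an integer and $N\ge2M^{4K}$. In every dimension, every indexed or unordered module has ratio at least*

$$\left(\sqrt{\frac{K-k+1}{K}}+\frac{\sqrt K}{M}\right)^{-2}.$$

*Consequently,*

$$\lim_{N\to\infty}\rho(N,1,k,K)=\frac{K}{K-k+1}.$$

**Theorem 2 (Centroid Threshold for Vector Weights).**

1. *If $K\ge D(k-1)+1$, then $\rho(N,D,k,K)\le900k^3$ for every $N$.*
2. *For every $K\ge k$ and every $N$, $\rho(N,D,k,K)\le64k^2N$.*
3. *Suppose that $K\le D(\kappa-1)$ for a prime power $\kappa$ with $2\le\kappa\le k$. Then $\rho(N,D,k,K)\ge cN$ for all $N\ge N_0$, where $c>0$ and $N_0$ depend only on $D$ and $k$.*

*In particular, fix $D$, $K$, and a prime power $k$. The best ratio is bounded in $N$ if and only if $K\ge D(k-1)+1$. Otherwise it is $\Theta(N)$.*

**Theorem 3 (Unordered Tables).** *For every $N$ and $D$, the map $S$ is an unordered module with $k$ centroids and ratio at most $900k^3$.*

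The last result explains why differentiability is requested only on $\Omega$.

**Proposition 4 (Differentiability Everywhere).** *Suppose that an indexed module of finite ratio extends to a continuous map on all layers that is differentiable at the zero layer. Then $K\ge N$.*

## 5 Consequences for DFedCAD

Table 1 summarizes what a replacement for the DKM module can achieve.

| Rows | Table | Number of centroids | Best ratio as $N\to\infty$ |
|---|---|---|---|
| $D=1$ | indexed or unordered | $K\ge k$ | exactly $K/(K-k+1)$ |
| $D\ge2$, $k$ a prime power | indexed | $k\le K\le D(k-1)$ | $\Theta(N)$ |
| any $D$ | indexed | $K\ge D(k-1)+1$ | at most $900k^3$ |
| any $D$ | unordered | $K=k$ | between $k$ and $900k^3$ |

*Table 1: Worst-case ratios for modules continuous on $\Omega$, with $D$, $k$, and $K$ fixed.*

**The present module.** DKM unrolled from a fixed table is smooth on all layers. By Proposition 4, its ratio is infinite whenever $K<N$. No continuous replacement with $K=k$ can guarantee a ratio below $k$ for all $N$. The competing table in that lower bound contains zero, so the bound also holds against the best WCP table, which has a centroid fixed at zero.

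**Extra centroids.** For scalar weights, one extra index bit gives $K=2k$ and lowers the best ratio from $k$ to less than $2$. For vector weights, at most $\lceil\log_2D\rceil$ extra index bits per row reach the threshold. For example, with $k=16$ and $D=4$, a table of $61$ centroids admits a bounded ratio and a table of $60$ does not.

**Scope.** These are worst-case statements about the centroid table. They do not bound test accuracy or the alignment loss, and the layer sizes in the lower bounds are not optimized. The lower bounds do not cover discontinuous initializers, such as a hard $k$-means run on the current layer. The upper bounds make no claim about running time, and derivatives may grow near exactly clustered layers.

## 6 Conclusion

For modules that are continuous away from exactly clustered layers, the limiting price on scalar weights is $K/(K-k+1)$. For vector weights and prime-power $k$, exactly $D(k-1)+1$ indexed centroids are needed for a ratio independent of the layer size. We leave open the exact threshold for other $k$, and the gap between $k$ and $k^3$ for unordered tables when $D\ge2$.

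## Appendix A: Scalar Weights

### A.1 Proof of Lemma 1

The function $V$ is continuous in $(W,u,v)$ and positive when $u<v$. It is superadditive: $V(u,v)\ge V(u,s)+V(s,v)$ for $u\le s\le v$. Hence it is strictly increasing under inclusion of intervals.

*Existence.* Among weakly increasing sequences of cuts, minimize the largest cell value. Among the minimizers, choose one with the fewest cells attaining that value. If the values are not all equal, some maximal cell has a nonmaximal neighbor. Moving their common cut slightly into the maximal cell contradicts the choice. So all cells have the same value $t$. Some cell has positive length, so $t>0$ and all cells have positive length.

*Uniqueness.* Let cuts $u_i'$ have common value $t'\ge t$. If $u'_{i-1}\ge u_{i-1}$ and $u_i'<u_i$, strict monotonicity gives $t'<t$. By induction, therefore, $u_i'\ge u_i$ for all $i$. Comparing the last cells gives $t'\le t$. Thus $t'=t$, and symmetry gives $u'=u$.

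*Continuity.* The map from $W$ to its cuts has a closed graph and takes values in a compact set, so it is continuous. The cells have positive length, so their means are continuous as well.

*Cost.* The table of means costs at most $Kt$. Assigning weights to their nearest centroids in an optimal $k$-table divides $(0,N]$ into at most $k$ intervals, whose $V$-values sum to at most $(1+\varepsilon)E$. This division has at most $k-1$ cuts. Hence at least $K-k+1$ balanced cells each lie within one of its intervals. Superadditivity gives $(K-k+1)t\le(1+\varepsilon)E$. ∎

### A.2 Proof of Theorem 1

The upper bound follows from Lemma 1 as $\varepsilon\to0$. For the lower bound we may take $D=1$. Indeed, for a layer on a coordinate axis, projecting the centroids onto that axis preserves continuity and does not increase the cost.

Let $\Sigma$ be the simplex of probability vectors on $[K]$. For $p\in\Sigma$ and each $i\in[K]$, give the layer $W(p)$ exactly $M^{4(K-i)}$ weights equal to

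$$x_i(p)=M^{2i}\sqrt{p_i}+M^{2i-1},$$

in fixed positions. Set all other weights to zero. There are at least $M^{4K}$ zeros. The layer has $K+1$ distinct values, so it lies in $\Omega$.

Consider the $k$-table consisting of $0$ and the $k-1$ values $x_i$ with the largest $p_i$. The omitted $p_i$ sum to at most $(K-k+1)/K$. Serving the omitted values from $0$ and applying Minkowski's inequality gives

$$E(W(p))\le M^{4K}\left(\sqrt{\frac{K-k+1}{K}}+\frac{\sqrt K}{M}\right)^2.$$

It remains to find $p$ at which the module costs at least $M^{4K}$.

The intervals $J_0=(-\infty,M)$ and $J_i=(M^{2i-1},M^{2i+1})$, for $i\in[K]$, are disjoint. If $J_0$ contains no centroid for some $p$, the zero weights already give the required cost. Otherwise, for every $p$, one of $J_1,\dots,J_K$ contains no centroid. The functions

$$g_i(p)=\sum_{c\in\Phi(W(p))}\operatorname{dist}(c,\mathbb R\setminus J_i),$$

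with centroids counted by multiplicity, are then continuous and nonnegative, and $\min_ig_i(p)=0$. This holds for both kinds of module.

By Brouwer's theorem, the map $p\mapsto\operatorname{Proj}_\Sigma(p-g(p))$ has a fixed point $p$. There, $\langle g(p),p'-p\rangle\ge0$ for all $p'\in\Sigma$. Hence

$$\langle g(p),p\rangle\le\min_ig_i(p)=0.$$

So $J_i$ contains no centroid whenever $p_i>0$. Since $M\ge3$, the distance from $x_i(p)$ to the complement of $J_i$ is $M^{2i}\sqrt{p_i}$. The cost is therefore at least $\sum_iM^{4(K-i)}M^{4i}p_i=M^{4K}$. ∎

## Appendix B: Unordered Tables

In this appendix, *clusters* are the nonempty classes of a fixed assignment of rows to their nearest centroids in an optimal table $C^*$.

### B.1 Proof of Lemma 2

A table that avoids $W_n$ shows that $r_n>0$. Taking $C=C^*$ shows that $r_n\ge\operatorname{dist}(W_n,C^*)$.

The quotient in (1) is at most $1$, and its numerator and denominator are $1$-Lipschitz in $W$. Between $W$ and $W'$ it therefore changes by at most $2\|W-W'\|/\sqrt{E(W)}$, uniformly in $C$. This proves continuity.

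Let $n$ belong to a cluster $P$ with centroid $c$ and cost $E_P$. For every $k$-table $C$ and every $m\in P$, we have $\operatorname{dist}(c,C)\le\|c-W_m\|+\operatorname{dist}(W_m,C)$. By Minkowski's inequality,

$$\sqrt{|P|}\,\operatorname{dist}(c,C)\le\sqrt{E_P}+\sqrt{\operatorname{cost}(W,C)}.$$

Now use $\operatorname{dist}(W_n,C)\le\|W_n-c\|+\operatorname{dist}(c,C)$ and $E\le\operatorname{cost}(W,C)$ to obtain

$$r_n\le\|W_n-c\|+\sqrt{E_P/|P|}+\sqrt{E/|P|}.$$

As vectors indexed by $n$, the three terms have norms at most $\sqrt E$, $\sqrt E$, and $\sqrt{kE}$. ∎

### B.2 Proof of Lemma 3

Rows $n,m$ in the same cluster satisfy $\|W_n-W_m\|\le r_n+r_m$, so $h_{nm}=\max\{r_n,r_m\}$.

1. If an earlier row $m$ lies in the cluster of $n$, then $\beta_{nm}=r_n$ and $\alpha_n=0$. Only the first row of each cluster can have nonzero activity.

2. Among paths from $n$ to $m$ with heights at most $\beta_{nm}$, take one with the fewest edges. Two of its vertices in the same cluster are joined at height at most $\beta_{nm}$, so they must be consecutive. The path thus has at most $2k$ vertices. Each edge has Euclidean length at most $2\beta_{nm}$.

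3. Use induction along $\prec$. If $\alpha_n=1$, take $m=n$. Otherwise some $n'\prec n$ has $\beta_{nn'}<2r_n$. The row $m$ chosen for $n'$ also works for $n$, by (2) and $r_{n'}\le r_n$. ∎

### B.3 Proof of Lemma 4

*Independence of the order.* Compatible orders differ by swaps of adjacent rows $n,n'$ with a common radius $r$. Such a swap changes no local mean and no activity other than $\alpha_n,\alpha_{n'}$.

Put $\beta=\beta_{nn'}$. Let $A$ and $A'$ be the minima of $\beta_{nm}$ and $\beta_{n'm}$ over rows $m$ preceding both, with $\min\emptyset=\infty$. In the two orders, $(\alpha_n,\alpha_{n'})$ is obtained by applying $s\mapsto\min\{2,s/r\}-1$ to

$$(A,\min\{A',\beta\})\qquad\text{and}\qquad(\min\{A,\beta\},A').$$

If $\beta\ge2r$, neither activity changes.

Suppose that $\beta<2r$. By (2), $\max\{2r,\beta_{nm}\}=\max\{2r,\beta_{n'm}\}$ for all $m$, so $G_n=G_{n'}$. Also by (2), $A\le\max\{A',\beta\}$ and $A'\le\max\{A,\beta\}$. Thus either $A,A'\le\beta$ or $A=A'>\beta$. In both cases the two displayed pairs agree as multisets. Hence the multiset of all points $\alpha_mG_m$ is unchanged.

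*Continuity.* For each total order, the layers with which it is compatible form a closed subset of $\Omega$. On this subset, all $\alpha_nG_n$ are continuous. These finitely many closed sets cover $\Omega$, and the multisets agree on overlaps. So the $N$-point multiset is continuous. Adjoining $N-k$ zeros to a $k$-point multiset is a continuous proper injection, and hence an embedding. Therefore $S$ is continuous.

*Distance.* Given $n$, take $m$ from Lemma 3(3). Then $G_m\in S(W)$. If $\omega_{mm'}>0$, then $\beta_{mm'}<3r_m$, so $\beta_{nm'}\le3r_n$ by (2). By Lemma 3(2), $G_m$ is an average of rows within $(12k-6)r_n$ of $W_n$. ∎

## Appendix C: Indexing

Let $F_j$ be the space of ordered $j$-tuples of distinct points in $\mathbb R^D$. We use two published facts.

**Fact A** (Blagojević and Ziegler 2014). *The space $F_j$ admits an $S_j$-equivariant deformation retraction onto a finite $S_j$-CW complex $X_j\subset F_j$ of dimension $(D-1)(j-1)$.* The cases $D=1$ and $j=1$ are elementary.

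**Fact B** (Karasev, Hubard, and Aronov 2014; Blagojević and Ziegler 2014). *Let $D\ge2$ and let $\kappa\ge2$ be a prime power. Every continuous $S_\kappa$-equivariant map $(f_1,\dots,f_\kappa):F_\kappa\to(\mathbb R^{D-1})^\kappa$ has a point at which $f_1=\dots=f_\kappa$.* By Fact A, the same holds for maps defined on $X_\kappa$.

### C.1 Connectivity of Covering Assignments

As usual, $(-1)$-connected means nonempty.

**Lemma 6.** *Let $P_1,\dots,P_j$ be disjoint nonempty convex polytopes inside a convex polytope $P$, and let $K\ge j$. Then*

$$Z=\{\lambda\in P^K:\text{ every }P_b\text{ contains some }\lambda_l\}$$

*is $(K-j-1)$-connected.*

*Proof.* We use induction on $K$. If $j=0$, then $Z$ is convex. If $j=K$, then $Z$ is nonempty. Assume that $1\le j<K$.

Let $Z_0\subset P^{K-1}$ be the set of tuples meeting all $j$ polytopes. Let $Z_b\supset Z_0$ be the set of tuples meeting all of them except possibly $P_b$. By induction, $Z_0$ is $(K-j-2)$-connected and each $Z_b$ is $(K-j-1)$-connected. We have

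$$Z=\bigcup_{b=1}^jY_b,\qquad Y_b=(Z_0\times P)\cup(Z_b\times P_b).$$

Moving the last coordinate linearly to a point of $P_b$ shows that $Y_b\simeq Z_b$. Any two of the $Y_b$ intersect in $Z_0\times P\simeq Z_0$. A union of two $q$-connected polyhedra with $(q-1)$-connected intersection is $q$-connected (Björner 1995). Adding the $Y_b$ one at a time proves the claim. ∎

### C.2 Proof of Lemma 5

Here $K=D(k-1)+1$. For a partition $\pi$ of $[k]$ into $j$ blocks, let $Z_\pi$ consist of those $\lambda\in\Delta^K$ for which every block contains the support of some $\lambda_l$.

Suppose that a subgroup $H\le S_k$ preserves each block. Apply Lemma 6 with $P$ the polytope of $H$-invariant probability vectors and $P_b$ those supported on block $b$. This gives

$$\text{the fixed-point set }Z_\pi^H\text{ is }(K-j-1)\text{-connected.}\tag{4}$$

**Part 1.** Let $\pi$ be the partition into singletons. The group $S_k$ acts freely on $X_k$, and $\dim X_k=(D-1)(k-1)=K-k$. By (4), an equivariant map $X_k\to Z_\pi$ can be built one orbit of cells at a time. Compose it with the retraction $F_k\to X_k$.

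**Part 2.** Put $s_1(x)=1$. For $2\le j\le k$, put

$$s_j(x)=\min\Big\{1,\ \max_{I\subset[k],\,|I|=j}\ \min_{a\ne b\in I}\|x_a-x_b\|\Big\}.$$

Then $s_{j+1}\le s_j$. The set $U_j=\{s_j>0\}$ consists of the configurations with at least $j$ distinct points. We prove the following claim by downward induction on $j$.

> For every $\eta\in(0,1]$, there is a continuous equivariant map $U_j\to\Delta^K$ that is $\eta s_j(x)$-accurate at every $x\in U_j$.

Part 1 is the case $j=k$, and the case $j=1$ proves part 2. Let $j<k$, and let $\Lambda$ be the map for $j+1$ and $\eta$. We modify it in thin tubes around $U_j\setminus U_{j+1}$.

*Step 1: the tubes.* Set $\theta=\eta/8$. For a partition $\pi$ into $j$ blocks, write $x_a=y_B+z_a$ for $a\in B$, where $y_B$ is the mean of block $B$. The vector $z$ ranges over a Euclidean space of dimension $D(k-j)$. Let $\sigma(y)$ be the minimum of $1$ and all distances between means of different blocks. Define

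$$T_\pi=\{x\in U_j:\|z\|\le\theta\sigma(y)\}.$$

This set is closed in $U_j$. On it $\sigma>0$, since otherwise $z=0$ and $x$ would have fewer than $j$ distinct points.

On $T_\pi$, distances within a block are at most $2\theta\sigma\le\sigma/4$. Distances between points of different blocks are at least $3\sigma/4$. Consequently,

$$s_{j+1}\le\sigma/4,\qquad s_j\ge3\sigma/4.\tag{5}$$

In particular, $\pi$ is obtained by thresholding the pairwise distances of $x$. Two partitions obtained in this way are comparable, and so are equal if both have $j$ blocks. The tubes are therefore disjoint.

Their open parts $\{\|z\|<\theta\sigma\}$ cover $U_j\setminus U_{j+1}$. Their boundaries $\{\|z\|=\theta\sigma\}$ lie in $U_{j+1}$, because some block there contains two distinct points. By (5), $\Lambda$ is $\sigma/4$-accurate on the boundary of $T_\pi$. It therefore maps this boundary into $Z_\pi$.

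*Step 2: filling a tube.* Let $\Gamma\le S_k$ be the stabilizer of $\pi$. The coordinates $y$ and $v=z/(\theta\sigma(y))$ identify $T_\pi$ equivariantly with $F_j\times\mathbb B$. Here $\mathbb B$ is the closed unit ball of dimension $D(k-j)$, on which $\Gamma$ acts orthogonally.

The pair $(X_j\times\mathbb B,\ X_j\times\partial\mathbb B)$ is a $\Gamma$-CW pair of dimension

$$(D-1)(j-1)+D(k-j)=K-j.$$

The stabilizer $H$ of any of its points preserves each block, because the block means are distinct. The boundary of a cell with stabilizer $H$ is mapped into $Z_\pi^H$, and by (4) the map extends over the cell. Proceeding through the orbits of cells, we extend $\Lambda|_{X_j\times\partial\mathbb B}$ to an equivariant map $\Lambda':X_j\times\mathbb B\to Z_\pi$.

Let $\psi_t$ be the deformation from Fact A, with $\psi_0$ the identity and $\psi_1(F_j)=X_j$. On the whole tube, use the map

$$(y,v)\longmapsto\begin{cases}\Lambda\big(\psi_{2-2\|v\|}(y),\,v/\|v\|\big),&\tfrac12\le\|v\|\le1,\\[2pt] \Lambda'\big(\psi_1(y),\,2v\big),&\|v\|\le\tfrac12.\end{cases}$$

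It is continuous and $\Gamma$-equivariant, takes values in $Z_\pi$, and agrees with $\Lambda$ on the boundary.

*Step 3: assembly.* Fill one tube in each $S_k$-orbit, and fill the others by equivariance. Keep $\Lambda$ outside the open tubes. The pieces agree on a finite closed cover of $U_j$, so the resulting map is continuous.

Outside the tubes, its accuracy is $\eta s_{j+1}\le\eta s_j$. Inside $T_\pi$, membership in $Z_\pi$ gives accuracy $2\theta\sigma=\eta\sigma/4$, which is at most $\eta s_j$ by (5). ∎

## Appendix D: Vector Weights

### D.1 Proof of Theorem 2(1) and Theorem 3

By Lemmas 2 and 4,

$$\sqrt{\operatorname{cost}(W,S(W))}\le(12k-6)(2+\sqrt k)\sqrt E.$$

Passing to the table (3) adds at most $e\sqrt N=\sqrt E$ to this bound. For $k\ge2$,

$$(12k-6)(2+\sqrt k)+1\le12k(2+\sqrt k)\le12(1+\sqrt2)k^{3/2}<30k^{3/2}.$$

Both ratios are thus less than $900k^3$, which leaves room for the smoothing of Section 3. For larger $K$, repeat a centroid. ∎

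### D.2 Proof of Theorem 2(2)

It suffices to treat $K=k$. Apply Lemma 3 with all radii equal to $\sqrt E$ and the rows ordered by index. The activities are continuous on $\Omega$. Every row lies within $8k\sqrt E$ of a row of activity $1$.

Starting at $0$, lay out consecutive open intervals $I_1,\dots,I_N$ of lengths $(1+1/k)\alpha_n$. They lie in $(0,k+1)$. Define the continuous table

$$C_l=\sum_n\min\{1,\,2k\operatorname{dist}(l,\mathbb R\setminus I_n)\}\,W_n,\qquad l=1,\dots,k.$$

If $\alpha_m=1$, then $I_m$ contains an integer $l\in[k]$ at distance at least $1/(2k)$ from both endpoints. For this $l$ we have $C_l=W_m$. Hence the cost is at most $64k^2NE$. ∎

### D.3 Proof of Theorem 2(3)

The inequalities $\kappa\le K\le D(\kappa-1)$ imply $D\ge2$. Rescale the compact set $X=X_\kappa$ so that $\|x_a-x_b\|\ge4$ for all $x\in X$ and $a\ne b$. Let $R$ bound all $\|x_a\|$ on $X$, and put $K_0=D(\kappa-1)+1$. Let $\Lambda$ be the map of Lemma 5(1), with $\kappa$ in place of $k$. None of these objects depends on $N$.

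*Step 1: layers that forget the order of their clusters.* Divide the rows into $K_0$ groups, each of size at least $\lfloor N/K_0\rfloor$. Let $l(n)$ be the group of row $n$. Choose $v_1,\dots,v_N$ in the unit ball of $\mathbb R^D$, with no $D+1$ of them on an affine hyperplane. Define scores

$$t_{na}(x)=\langle v_n,x_a\rangle+(2R+1)\Lambda_{l(n),a}(x).$$

Fix $x$, a group, and $a\ne b$. Within the group, $t_{na}-t_{nb}$ is a nonconstant affine function of $v_n$, so it vanishes for at most $D$ rows. By compactness of $X$, there is $\gamma\in(0,1]$ such that, for every $x$, every group, and every $a\ne b$, at most $D$ rows of the group satisfy $|t_{na}-t_{nb}|<\gamma$.

Let $W_n(x)$ be the average of $x_1,\dots,x_\kappa$ with weights proportional to

$$\big(\gamma+t_{na}(x)-\max_bt_{nb}(x)\big)_+ .$$

The layer $W(x)$ is continuous in $x$ and has three properties.

- It is unchanged when the points of $x$ are permuted, because the scores are equivariant.
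- All but at most $Q=K_0D\kappa^2$ rows equal some $x_a$. The other rows lie within $2R$ of $x_1$.
- For every $a$, some entire group of rows equals $x_a$. Indeed, some $\Lambda_l(x)$ is the $a$-th vertex, and in group $l$ the score of $a$ exceeds all other scores by at least $1\ge\gamma$.

Fix a layer $\xi$ with distinct rows and $\|\xi\|\le1$, and put $\widetilde W(x)=W(x)+\xi$. For $N\ge(k+1)K_0$, the third property gives $\widetilde W(x)\in\Omega$. Since $\kappa\le k$, the second property gives

$$E(\widetilde W(x))\le(2R\sqrt Q+1)^2.\tag{6}$$

*Step 2: an unserved cluster.* Let $\Phi$ be an indexed module, and put $C(x)=\Phi(\widetilde W(x))$. We claim that, for some $x$ and $a$, every centroid is at distance at least $2$ from $x_a$.

Suppose not, and put $q_{al}(x)=(2-\|C_l(x)-x_a\|)_+$. Then $\sum_lq_{al}>0$ for every $a$. For each $l$, at most one $q_{al}$ is positive, because the points $x_a$ are at least $4$ apart.

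Since $K\le D(\kappa-1)$, we can divide $[K]$ into classes $L_1,\dots,L_D$ of size at most $\kappa-1$. Define

$$f_a(x)=\left(\frac{\sum_{l\in L_i}q_{al}(x)}{\sum_{l=1}^Kq_{al}(x)}\right)_{i=1}^D .$$

These probability vectors lie in an affine copy of $\mathbb R^{D-1}$. The map $(f_1,\dots,f_\kappa)$ is continuous. It is equivariant because $C(x)$ is unchanged by permutations of $x$.

Fact B gives an $x$ at which all the $f_a$ coincide. Some coordinate $i$ of this common vector is positive. So for each of the $\kappa$ values of $a$, the class $L_i$ contains an index $l$ with $q_{al}>0$. These indices are distinct, which contradicts $|L_i|\le\kappa-1$ and proves the claim.

For the $x$ and $a$ of the claim, at least $\lfloor N/K_0\rfloor$ rows of $\widetilde W(x)$ lie within $1$ of $x_a$. Each is at distance at least $1$ from the table. By (6),

$$\rho(N,D,k,K)\ge\frac{\lfloor N/K_0\rfloor}{(2R\sqrt Q+1)^2},$$

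where $K_0$, $R$, and $Q$ depend only on $D$ and $\kappa$. ∎

### D.4 Proof of Proposition 4

Let $\Phi$ be the extension and $A$ its ratio. By continuity and the density of $\Omega$, the inequality $\operatorname{cost}(W,\Phi(W))\le A\,E(W)$ holds on all layers.

Restrict to layers on the first coordinate axis, identified with $w\in\mathbb R^N$. Let $\varphi_l(w)$ be the first coordinate of centroid $l$. For a nonzero $u\in\{0,1\}^N$ and $t>0$, the layer $tu$ has $E=0$. Hence some $l$ satisfies $\varphi_l(tu)=t$.

One index $l$ works along a sequence $t\to0$. For this index, $\varphi_l(0)=0$ and $\langle\nabla\varphi_l(0),u\rangle=1$. Thus at most $K$ affine hyperplanes, none containing the origin, cover all nonzero points of $\{0,1\}^N$. Alon and Füredi (1993) proved that every such cover has at least $N$ hyperplanes. ∎
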